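# The Norm for Which Square-Root Leverage Sampling Is Optimal: Sharp Schatten Norm Bounds for Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhang, Jin and Zhu proposed sampling columns in proportion to the square roots of their leverage scores, because this minimizes one term in a spectral error bound. We ask whether there is a norm in which their choice is actually optimal. There is: the Schatten 4-norm, which measures the Frobenius error of the Nyström approximation. More generally, the right exponent for the Schatten $p$-norm, $p\ge2$, is $2/p$. We show that (i) independent sampling obeys a sampling dependent bound free of the dimensions of the matrix, (ii) $O(k+\sum_i\min\{1,(s_i^*/\epsilon)^{2/p}\})$ columns give a $(1+\epsilon)$ rank-$k$ approximation, where the $s_i^*$ are the leverage scores, and (iii) a matching lower bound holds for all column subsets, with constants independent of $p$. We also prove that, for every top singular subspace, a randomized rule that sees only this subspace has exactly the same worst-case error as the best subset. An explicit convex program determines the number of columns that each subspace requires, up to constant factors in that number and in $\epsilon$.

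## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, **column subset selection (CSS)** asks for a small matrix $C$ of columns of $A$ whose span approximates $A$ almost as well as the truncated SVD $A_k$. A standard method samples columns according to the rank-$k$ **leverage scores** $s_1^*,\dots,s_n^*$.

Yang et al. (2015) bounded the spectral error of an arbitrary sampling distribution. Minimizing one term of their bound gives probabilities proportional to $\sqrt{s_i^*}$, which they call **sqL-sampling**. An upper bound alone cannot show that the square root is the right function. This paper asks whether some error measure forces it.

We answer the question on the scale of Schatten norms $\|\cdot\|_p$, $2\le p<\infty$. Let $\Pi_{C,k}(A)$ be the best approximation of rank at most $k$ in the span of $C$. We show that
$$
\|A-\Pi_{C,k}(A)\|_p^p\le(1+\epsilon)\|A-A_k\|_p^p \tag{1}
$$
can be achieved with
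$$
O\Big(k+\sum_{i=1}^n\min\big\{1,(s_i^*/\epsilon)^{2/p}\big\}\Big)
$$
columns, and that in general no subset does better. Leverage sampling ($p=2$), sqL-sampling ($p=4$) and uniform sampling ($p\to\infty$) thus belong to one family.

The analysis yields three further results:

(i) Every other exponent loses a polynomial factor on some matrices. At $p=4$, so does every mixture of leverage and uniform sampling.

(ii) Without the rank constraint, $O(k+\sum_i(s_i^*)^{2/(p+2)})$ columns match the error of $A_k$ with no loss at all. This is also tight.

(iii) Once the top singular subspace is known, knowing the rest of $A$ does not reduce the worst-case error.

Both (iii) and the upper bounds come from Epstein's concavity theorem.

Sections 2 and 3 cover earlier work and notation. Section 4 states the results, Section 5 compares distributions on explicit matrices, and Section 6 contains the proofs. Sections 7 and 8 close the paper.

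## 2. Related Work

The two ends of the Schatten scale are well studied. In the Frobenius norm, leverage sampling gives relative error (Drineas et al., 2008), and $\Theta(k/\epsilon)$ columns are optimal (Deshpande & Vempala, 2006; Boutsidis et al., 2011). In the spectral norm, Boutsidis et al. (2011) obtained the optimal ratio $O(\sqrt{n/\ell})$ with $\ell\ge2k$ columns. Papailiopoulos et al. (2014) exploited decaying scores in these two norms. Cortinovis & Kressner (2024) attained the optimal Frobenius ratio for exactly $k$ columns using only the top singular subspace.

For $2<p<\infty$, the closest upper bound we know is that of Li & Woodruff (2020), whose aim is input-sparsity running time. For an $n\times n$ matrix and constant $p$, they use the ridge leverage scores of Cohen et al. (2017) to draw a sample of size
$$
\widetilde O\big(n^{1-2/p}k^{2/p}\epsilon^{-2-2/p}\big).
$$
So the worst-case powers of $n$ and $k$ already appear in their work. Our worst-case count removes the logarithms and a factor $\epsilon^{-2}$, and is optimal for all $p$. Our bound also replaces $n$ by a function of the scores, which can be much smaller.

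The case $p=4$ is Nyström approximation in the Frobenius norm. Gittens & Mahoney (2013) bounded this error with an additive trace-norm term. Wang & Zhang (2013) proved that relative error requires order $\sqrt{nk/\epsilon}$ columns when $\epsilon$ is not too small. We match their lower bound. Our hard matrices are the block matrices of Deshpande & Vempala, Boutsidis et al. and Wang & Zhang, with unequal sizes and scales.

In regression, Ma et al. (2014) proposed mixing leverage and uniform probabilities. Ma et al. (2020) found that root-leverage probabilities minimize an asymptotic mean squared error under a noise model. We assume no noise model and compare against all subsets.

Our logarithm-free sampler adapts the barrier method of Batson et al. (2012), as randomized by Lee & Sun (2015) and used for regression by Chen & Price (2019) and Dolbeault & Chkifa (2023). Our modification caps the total weight of each column.

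## 3. Preliminaries

Fix $2\le p<\infty$ and put $r=p/2$. We write $\|\cdot\|_p$ for the Schatten norm and $\|\cdot\|$ for the spectral or Euclidean norm. For a vector $a$, let $D_a=\operatorname{diag}(a)$. We read $\operatorname{tr}(X)^r$ as $\operatorname{tr}(X^r)$, and $X^0=I$.

Let $k<\operatorname{rank}A$. Let $V\in\mathbb R^{n\times k}$ hold top $k$ right singular vectors of $A$, with rows $v_i^\top$. Then $s_i^*=\|v_i\|^2\le1$ and $\sum_is_i^*=k$. Define
$$
R=A-A_k,\qquad T=(R^\top R)^r,
$$
so that $RV=0$ and $\operatorname{tr}T=\|R\|_p^p$.

For $J\subseteq[n]$, the matrix $C$ consists of the columns indexed by $J$, and $P_C$ projects onto their span. Note that $\|A-P_CA\|_p\le\|A-\Pi_{C,k}(A)\|_p$.

If $W\in\mathbb R^{n\times k}$ satisfies $V^\top W=I$, then $A-AWV^\top=R-RWV^\top$. Since $RV=0$,
$$
\|A-AWV^\top\|_p^p=\operatorname{tr}\big(RR^\top+RWW^\top R^\top\big)^r. \tag{2}
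$$
If the nonzero rows of $W$ lie in $J$, then $AWV^\top$ has rank at most $k$ and lies in the span of $C$.

Finally, $\mathcal A(V)$ denotes the set of all matrices of rank greater than $k$ for which $V$ spans a top-$k$ right singular subspace. A selection rule is **tail-blind** if it sees only $V$.

## 4. Main Results

For scores $s\ge0$ with $\sum_is_i=k$, define, with $0/0=0$,
$$
c(s)=\max_i\frac{s_i^*}{s_i},\qquad q_p(s)=\max_i\frac{(s_i^*)^{2/p}}{s_i}.
$$
The two quantities of Yang et al. are $c(s)$ and $q_4(s)$. We always have $1\le c(s)\le q_p(s)$.

**Theorem 1.** *Let $C$ consist of $\ell$ independent draws with probabilities $s_i/k$, and let $\delta\in(0,1)$. With probability at least $1-\delta-3k\exp(-\ell/[32kc(s)])$, inequality (1) holds with*
$$
\epsilon=\frac{14^p}{\delta}\max\left\{\frac{kc(s)}{\ell},\ \Big(\frac{kq_p(s)}{\ell}\Big)^{p/2}\right\}.
$$

**Remark.** Neither $n$ nor the rank of $A$ appears. At $p=4$, the two quantities of Yang et al. alone control the error.

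### 4.1 More about the exponent

Summing $(s_i^*)^{2/p}\le q_p(s)s_i$ gives $kq_p(s)\ge\sum_i(s_i^*)^{2/p}$, with equality when $s_i\propto(s_i^*)^{2/p}$. Averaging this choice with $s^*$ gives $c\le2$ and at most doubles $q_p$.

Yang et al. also proposed minimizing $q_4(s)$ subject to $c(s)\le\gamma$. With $\gamma=2$, their distribution therefore achieves (1) at $p=4$, with probability $0.9$, from
$$
O\Big(k\log(2k)+k/\epsilon+\sum_i\sqrt{s_i^*/\epsilon}\Big)
$$
draws. The next subsection shows that the last term cannot be improved.

### 4.2 Optimizing the number of columns

Define
$$
\phi(x)=\min\{1,(x/\epsilon)^{2/p}\},\qquad \psi(x)=\min\{(x/\epsilon)^{2/p},\,x^{2/(p+2)}\}.
$$
When $\epsilon=0$, put $\psi(x)=x^{2/(p+2)}$.

**Theorem 2.** *There are tail-blind randomized algorithms with the following guarantees. The implied constants are absolute.*

*(a) For $\epsilon>0$, at most $O(k+\sum_i\phi(s_i^*))$ columns are selected, and*
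$$\mathbb E\|A-\Pi_{C,k}(A)\|_p^p\le(1+\epsilon)\|A-A_k\|_p^p.$$

*(b) For $\epsilon\ge0$, at most $O(k+\sum_i\psi(s_i^*))$ columns are selected, and*
$$\mathbb E\|A-P_CA\|_p^p\le(1+\epsilon)\|A-A_k\|_p^p.$$

A **block profile** is given by positive integers $n_1,\dots,n_k$ with sum $n>k$. It has $n_j$ scores equal to $1/n_j$ for each $j$.

**Theorem 3.** *Fix a block profile, $p$ and $\epsilon$.*

*(a) If $\epsilon>0$, there is an $n\times n$ matrix with these scores for which (1) requires $|J|\ge\max\{k,\frac13\sum_i\phi(s_i^*)\}$.*

*(b) If $\epsilon\ge0$, there is such a matrix for which $\|A-P_CA\|_p^p\le(1+\epsilon)\|A-A_k\|_p^p$ requires $|J|\ge\max\{k,\frac12\sum_i\psi(s_i^*)\}$.*

Both $\phi$ and $\psi$ are concave, so Theorem 2 gives at most $O(k+n\phi(k/n))$ and $O(k+n\psi(k/n))$ columns. Blocks of nearly equal size attain these counts in Theorem 3. The worst-case numbers of columns for the two problems are therefore
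$$
\Theta\Big(k+\min\big\{n,\ n^{1-2/p}(k/\epsilon)^{2/p}\big\}\Big),
$$
$$
\Theta\Big(k+\min\big\{n^{1-2/p}(k/\epsilon)^{2/p},\ n^{p/(p+2)}k^{2/(p+2)}\big\}\Big),
$$
uniformly in $n,k,p,\epsilon$.

**Nyström approximation.** The Nyström approximation of $K=A^\top A$ from the index set $J$ is $\widehat K=A^\top P_CA$. Hence $\|K-\widehat K\|_F^2=\|A-P_CA\|_4^4$. Theorem 2 gives
$$\mathbb E\|K-\widehat K\|_F^2\le(1+\epsilon)\|K-K_k\|_F^2$$
with $O(k+\sum_i\sqrt{s_i^*/\epsilon})$ columns. The exact worst-case order is $k+\min\{\sqrt{nk/\epsilon},\,n^{2/3}k^{1/3}\}$.

### 4.3 Optimizing for a given subspace

Theorem 3 concerns particular subspaces. The next two results hold for every $V$.

**Theorem 4.** *Let $e(A,J)$ be either $\|A-\Pi_{C,k}(A)\|_p^p$ or $\|A-P_CA\|_p^p$, divided by $\|A-A_k\|_p^p$. For every $V$ and $\ell$,*
$$
\sup_{A\in\mathcal A(V)}\ \min_{|J|\le\ell}e(A,J)=\min_\mu\ \sup_{A\in\mathcal A(V)}\mathbb E_{J\sim\mu}\,e(A,J),
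$$
*where $\mu$ ranges over distributions on sets of size at most $\ell$.*

Let $N_p(V,\epsilon)$ be the least $\ell$ such that every $A\in\mathcal A(V)$ has a set of at most $\ell$ columns satisfying (1). For $W\in\mathbb R^{n\times k}$ with rows $w_i^\top$ and $\pi\in(0,1]^n$, put
$$
\Gamma_i=(\pi_i^{-1}-1)w_iw_i^\top+(w_i-v_i)(w_i-v_i)^\top .
$$
Let $L_p(V,\epsilon)$ be the infimum of $\sum_i\pi_i$ subject to
$$
\begin{gathered}
V^\top W=I,\qquad \|W\|^p\le1+\epsilon,\qquad \max_i\operatorname{tr}\Gamma_i\le\epsilon,\\
\operatorname{tr}\Big(\sum_id_i\Gamma_i\Big)^r\le\epsilon\sum_id_i^r\quad\text{for all }d\ge0 .
\end{gathered}\tag{3}
$$
Each $\Gamma_i$ equals $w_iw_i^\top/\pi_i$ plus an affine term, so this program is convex.

**Theorem 5.** *For every $V$ and $0<\epsilon\le1$,*
$$
L_p(V,2\epsilon)\le N_p(V,\epsilon)\le \kappa_p\big(k+L_p(V,\epsilon/2)\big),
$$
*where $\kappa_p$ depends only on $p$. The upper bound is attained in expectation by tail-blind rounding of a solution of (3).*

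## 5. Comparisons on Explicit Matrices

We compare distributions on matrices whose errors can be computed exactly. Given a block profile, let $E_j=\mathbf 1\mathbf 1^\top/n_j$ and
$$
A_\sigma=\bigoplus_{j=1}^k\big(\sigma E_j+\alpha_j(I-E_j)\big),\qquad \sigma>\max_j\alpha_j,\quad \alpha_j\ge0 .
$$
Its leverage scores are the given profile, and $\|R\|_p^p=\sum_j\alpha_j^p(n_j-1)$.

Suppose $J$ contains $m_j$ columns of block $j$. If some $m_j=0$, the error diverges as $\sigma\to\infty$. Otherwise,
$$
\lim_{\sigma\to\infty}\|A_\sigma-P_CA_\sigma\|_p^p=\|R\|_p^p+\sum_j\alpha_j^p\big[(n_j/m_j)^r-m_j\big]. \tag{4}
$$
To see this, consider a block with $\alpha_j>0$ and $m_j<n_j$; the other blocks have zero error. Its residual Gram matrix is a Schur complement. It is therefore the inverse of the principal submatrix of $\alpha_j^{-2}(I-E_j)+\sigma^{-2}E_j$ on the unselected indices. It has the eigenvalue $\alpha_j^2$ with multiplicity $n_j-m_j-1$, and one more eigenvalue that tends to $\alpha_j^2n_j/m_j$.

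Now take $\epsilon=1$, $\sigma$ large, $\alpha_j=1$ on one block of size $b$, and $\alpha_j=0$ elsewhere. By (4), success requires a column from every block and at least $b^{1-2/p}/2$ columns from that block. Markov's inequality turns this into lower bounds on the number of draws needed for constant success probability.

**Other exponents.** Fix $p>2$. Take sizes $b,1,\dots,1$ with $k=\lceil b^{1-2/p}\rceil$, and let $s_i\propto(s_i^*)^\beta$.

- For $\beta=2/p$ we have $c\le q_p\le2$, so $O(k\log k)$ draws suffice.
- For $\beta>2/p$, the large block has probability at most $b^{1-\beta}/(k-1)$.
- For $\beta<2/p$, a given singleton has probability at most $b^{\beta-1}$.

In the last two cases, $\Omega(k\,b^{|\beta-2/p|})$ draws are necessary.

**Mixtures.** Take $p=4$ and sizes $k^2,k,1,\dots,1$, with the tail on the block of size $k$. For sqL-sampling $c\le q_4\le3$, so $O(k\log k)$ draws suffice. Every mixture of leverage and uniform sampling gives that block probability at most $1/k$, and so needs $\Omega(k^{3/2})$ draws.

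## 6. Analysis

The key tool is the following theorem.

**Theorem 6** (Epstein, 1973; see Carlen & Lieb, 2008, Theorem 1.1). *For $r\ge1$ and any fixed matrix $Y$, the map $X\mapsto\operatorname{tr}(Y^\top X^{1/r}Y)^r$ is concave on positive semidefinite (PSD) matrices.*

We also use the matrix Chernoff bound (Tropp, 2012). If $M$ is a sum of independent $k\times k$ PSD matrices of norm at most $B$, and $\mathbb EM=I$, then $\frac12I\preceq M\preceq2I$ with probability at least $1-2ke^{-1/(8B)}$.

The remaining facts are standard (Bhatia, 1997). On PSD matrices, $\operatorname{tr}X^r$ is monotone, convex and superadditive. For an orthogonal projection $E$, we have $\operatorname{tr}(EXE)^r\le\operatorname{tr}(EX^r)$.

### 6.1 Bounding $\|RD_\xi W\|_p$

**Lemma 1.** *Fix $W\in\mathbb R^{n\times k}$, $a\in(0,\infty)^n$ and PSD matrices $G,Q$. Let $\xi$ be a random vector with $\mathbb E\xi\xi^\top\preceq D_b$, and put $X=RD_\xi W$. If $\sum_ia_i\xi_i^2w_iw_i^\top\preceq G$ on an event $\mathcal E$, then*
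$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|X\|_p^p\big]\le\sum_iT_{ii}\,a_i^{1-r}b_i\,w_i^\top G^{r-1}w_i,
$$
$$
\mathbb E\operatorname{tr}(QXX^\top)\le\sum_i(R^\top QR)_{ii}\,b_i\|w_i\|^2 .
$$

*Proof.* Define the deterministic matrix
$$
\Lambda=r\,\frac{d}{dt}\big(D_a^r+tT\big)^{1/r}\Big|_{t=0}.
$$
It is PSD because $x^{1/r}$ is operator monotone. The Daleckii–Krein formula for the derivative at a diagonal matrix gives $\Lambda_{ii}=T_{ii}a_i^{1-r}$.

On $\mathcal E$, put $Y=D_\xi W$ and
$$
\widetilde Y=\begin{pmatrix}Y\\(G-Y^\top D_aY)^{1/2}\end{pmatrix},\qquad F(Z)=\operatorname{tr}\big(\widetilde Y^\top Z^{1/r}\widetilde Y\big)^r .
$$
By Theorem 6, $F$ is concave. It is also homogeneous of degree one, so $F(Z_0+tZ_1)\ge F(Z_0)+tF(Z_1)$ for $t\ge0$.

Take $Z_0=D_a^r\oplus I_k$ and $Z_1=T\oplus0$. Then $\widetilde Y^\top Z_0^{1/r}\widetilde Y=G$ and $F(Z_1)=\|X\|_p^p$. Differentiating at $t=0$ gives
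$$
\|X\|_p^p\le\operatorname{tr}\big(G^{r-1}Y^\top\Lambda Y\big)=\xi^\top\big(\Lambda\circ WG^{r-1}W^\top\big)\xi ,
$$
where $\circ$ is the entrywise product. The matrix in parentheses is PSD by Schur's product theorem. We may therefore drop $\mathbf 1_{\mathcal E}$ on the right and use $\mathbb E\xi\xi^\top\preceq D_b$.

The second bound follows in the same way from $\operatorname{tr}(QXX^\top)=\xi^\top(R^\top QR\circ WW^\top)\xi$. ∎

### 6.2 Bounding the excess error

**Lemma 2.** *For PSD matrices $P$ and $B$,*
$$
\operatorname{tr}(P+B)^r\le\operatorname{tr}P^r+4^r\big(\operatorname{tr}(P^{r-1}B)+\operatorname{tr}B^r\big).
$$

*Proof.* The case $r=1$ is trivial, so let $r>1$. For $\lambda>0$, let $E$ be the spectral projection of $P$ for eigenvalues above $\lambda/2$, and let $E'=I-E$. Since $B\preceq2EBE+2E'BE'$,
$$
P+B\preceq E(P+2B)E+E'\big(\tfrac\lambda2I+2B\big)E'.
$$
Treating the two diagonal blocks separately gives
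$$
\operatorname{tr}(P+B-\lambda I)_+\le\operatorname{tr}(P-\lambda I)_++2\operatorname{tr}(EB)+\tfrac12\operatorname{tr}(4B-\lambda I)_+ .
$$
Integrate against $r(r-1)\lambda^{r-2}d\lambda$. This turns $(x-\lambda)_+$ into $x^r$ and $E$ into $r(2P)^{r-1}$. Finally, $r2^r\le4^r$. ∎

Let $\pi\in(0,1]^n$. Put $b_i=1/\pi_i$ if $\pi_i<1$, and $b_i=0$ otherwise. Call a random vector $\omega$ **$\pi$-admissible** if, with $\xi=\omega-\mathbf 1$,
$$
0\le\omega_i\le1+1/\pi_i\quad\text{and}\quad\mathbb E\xi\xi^\top\preceq D_b .
$$
Considering the two signs of $\xi_i$ shows that such weights satisfy
$$
\pi_i\xi_i^2\le1+\omega_i. \tag{5}
$$

**Lemma 3.** *Let $\omega$ be $\pi$-admissible, and put $M=V^\top D_\omega V$ and $X=RD_\xi V$. Suppose $\frac12I\preceq M\preceq2I$ on an event $\mathcal E$. For $t\ge1$ define*
$$
\Delta_t=\operatorname{tr}(RR^\top+tXX^\top)^r-\|R\|_p^p\ge0 .
$$
*Then*
$$
\mathbb E[\mathbf 1_{\mathcal E}\Delta_t]\le(12t)^r\sum_{i:\pi_i<1}T_{ii}\,s_i^*\pi_i^{-r}. \tag{6}
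$$
*Moreover, on $\mathcal E$, every $J$ containing $\{i:\omega_iv_i\ne0\}$ satisfies*
$$
\|A-\Pi_{C,k}(A)\|_p^p\le\|R\|_p^p+\Delta_4, \tag{7}
$$
$$
\|A-P_CA\|_p^p\le\|R\|_p^p+\tfrac12\Delta_{16}-\tfrac12\sum_{i\in J}T_{ii}. \tag{8}
$$

*Proof.* By (5), Lemma 1 applies with $W=V$, $a=\pi$ and $G=3I$. Take $Q=(RR^\top)^{r-1}$, so that $R^\top QR=T$. Lemma 2 and $\pi_i^{-1}\le\pi_i^{-r}$ give (6) with the constant $4^r(t+3^{r-1}t^r)\le(12t)^r$.

Let $\widehat W=D_\omega VM^{-1}$. Then $V^\top\widehat W=I$ and $R\widehat W=XM^{-1}$. Hence $B:=R\widehat W\widehat W^\top R^\top\preceq4XX^\top$, and (2) gives (7).

For (8), put $Z=R-R\widehat WV^\top$, and let $I_J$ be the coordinate projection onto $J$. Selected columns have zero residual, so $A-P_CA=(I-P_C)ZI_{J^c}$. From $R=Z+R\widehat WV^\top$ we get
$$RI_JR^\top\preceq2ZI_JZ^\top+2B.$$
Therefore
$$
ZI_{J^c}Z^\top=RR^\top+B-ZI_JZ^\top\preceq\tfrac12RI_{J^c}R^\top+\tfrac12(RR^\top+4B).
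$$
Convexity and $\operatorname{tr}(RI_{J^c}R^\top)^r\le\sum_{i\notin J}T_{ii}$ now give (8). ∎

**Proof of Theorem 1.** We may assume $c(s)<\infty$. Put $\mu_i=\ell s_i/(2k)$.

First split each column with $\mu_i>1$ into $\lceil\mu_i\rceil$ copies scaled by $\lceil\mu_i\rceil^{-1/2}$, and assign each of its draws to a uniformly random copy. This preserves $AA^\top$ and the selected span, and hence all errors. It divides $s_i^*$ and $\mu_i$ by the same number. Afterwards all $\mu_i\le1$, and the copies have $\mu_i>1/2$.

Let $\nu$ be an independent Poisson variable of mean $\ell/2$, so that $\Pr(\nu>\ell)\le e^{-\ell/6}$. Extend the sequence of draws if necessary. The first $\nu$ draws contain each index $i$ independently, with probability $\pi_i=1-e^{-\mu_i}\ge\mu_i/2$. Set $\omega_i=1/\pi_i$ for those indices and $\omega_i=0$ for the others. If $s_i=0$, then $v_i=0$, and we instead set $\omega_i=\pi_i=1$.

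These weights are $\pi$-admissible, and
$$
\frac{s_i^*}{\pi_i}\le\frac{4kc(s)}\ell,\qquad 
\frac{s_i^*}{\pi_i^r}\le4^r\max\left\{\frac{kc(s)}\ell,\Big(\frac{kq_p(s)}\ell\Big)^r\right\}.
$$
By the matrix Chernoff bound, $\frac12I\preceq M\preceq2I$ except with probability $2k\exp(-\ell/[32kc(s)])$. Apply Markov's inequality to (6) with $t=4$, use $192^r\le14^p$, and conclude by (7) and a union bound. ∎

### 6.3 Removing the logarithm

**Lemma 4.** *Let $U\in\mathbb R^{n\times d}$ have orthonormal columns, and let $\pi\in(0,1]^n$ and $0<\eta\le1$. There is a $\pi$-admissible $\omega$ such that $\|U^\top D_\xi U\|\le\eta$ almost surely and*
$$
\mathbb E|\operatorname{supp}\omega|\le\sum_i\pi_i+24d/\eta^2 .
$$

*Proof.* Write $u_i^\top$ for the rows of $U$. Start with $t=0$, $\omega=0$ and $J=\{i:\pi_i=1\}$. Maintain
$$
B_\pm=\tfrac\eta2(1+t)I\mp\sum_i(\omega_i-t)u_iu_i^\top,\qquad \Phi=\operatorname{tr}B_+^{-1}+\operatorname{tr}B_-^{-1}.
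$$
While $t<1$, perform the following round.

1. Set $\lambda_i=\pi_i+\frac6\eta u_i^\top(B_+^{-1}+B_-^{-1})u_i$ and $h=\min\{1-t,\,1/\sum_i\lambda_i\}$.
2. Increase $t$, and every $\omega_i$ with $i\in J$, by $h$.
3. Draw at most one index, choosing $i\notin J$ with probability $h\lambda_i$. For the drawn index, set $\omega_i=1/\lambda_i$ and add $i$ to $J$.

*The barriers stay positive definite.* Let $Q=\sum_{i\notin J}u_iu_i^\top\preceq I$. Step 2 produces $B'_\pm=B_\pm+\frac{\eta h}2I\pm hQ$. Since $h\le\eta/(6\Phi)$, we have $B'_\pm\succeq B_\pm/2$. Hence $u_i^\top(B'_\pm)^{-1}u_i\le\eta\lambda_i/3$, and Step 3 preserves positive definiteness.

*The potential does not increase in expectation.* Write $Y_\pm=(B'_\pm)^{-2}$. By convexity of $\operatorname{tr}B^{-1}$, Step 2 changes $\operatorname{tr}B_\pm^{-1}$ by at most
$$
-\tfrac{\eta h}2\operatorname{tr}Y_\pm\mp h\operatorname{tr}(Y_\pm Q).
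$$
By the Sherman–Morrison formula, the expected change in Step 3 is at most
$$
\pm\frac{h}{1\mp\eta/3}\operatorname{tr}(Y_\pm Q).
$$
The sum is nonpositive because $\frac{\eta/3}{1\mp\eta/3}\le\frac\eta2$.

*The support is small.* It follows that $(1-t)\Phi$, plus the sum of $h\Phi$ over completed rounds, is a nonnegative supermartingale. Thus $\mathbb E\sum h\Phi\le4d/\eta$, the initial value of $\Phi$.

Every round except the last has $h(\sum_i\pi_i+6\Phi/\eta)=1$. So the expected number of rounds is at most $1+\sum_i\pi_i+24d/\eta^2$. A round adds at most $h(\sum_{\pi_i<1}\pi_i+6\Phi/\eta)$ indices in expectation, which gives the support bound. At $t=1$, positivity of $B_\pm$ gives $\|U^\top D_\xi U\|\le\eta$.

*The weights are admissible.* Each weight jumps at most once, by at most $1/\pi_i$, and otherwise grows by at most 1. The process $\omega-t\mathbf 1$ is a bounded martingale. Its increments vanish on $J$ and have conditional covariance at most $hD_b$. Summing over the rounds gives $\mathbb E\xi\xi^\top\preceq D_b$. ∎

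We always repeat this procedure until the support is at most twice the stated bound. Each attempt succeeds with probability at least $1/2$. Conditioning on success therefore at most doubles the expectation of any nonnegative quantity.

**Proof of Theorem 2.** Let $f=\phi$ in (a) and $f=\psi$ in (b). Set
$$
\pi_i=\min\{1,\max\{1/n,\,192f(s_i^*)\}\}.
$$
Apply Lemma 4 with $U=V$ and $\eta=1/2$. The support has size $O(k+\sum_if(s_i^*))$, and $\frac12I\preceq M\preceq2I$ always holds.

In (a), $\pi_i<1$ implies $192^rs_i^*\pi_i^{-r}\le\epsilon$. By (6) and (7), the expected excess is at most $2(48/192)^r\epsilon\operatorname{tr}T\le\epsilon\|R\|_p^p$.

In (b), add a set of at most $\lceil\sum_i\pi_i\rceil$ indices that contains each $i$ with probability $\pi_i$. To obtain it, lay intervals of lengths $\pi_i$ end to end and take those met by a uniformly shifted copy of $\mathbb Z$. By (6) and (8), the expected excess is at most
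$$
\sum_{i:\pi_i<1}T_{ii}\big(192^rs_i^*\pi_i^{-r}-\pi_i/2\big).
$$
Each such $i$ satisfies $\pi_i\ge192(s_i^*/\epsilon)^{1/r}$ or $\pi_i\ge192(s_i^*)^{1/(r+1)}$. The bracket is at most $\epsilon$ in the first case and at most $0$ in the second. ∎

### 6.4 Bounding the number of columns from below

**Lemma 5.** *Let $R$ be PSD with kernel $\operatorname{span}V$, and put $A_\sigma=\sigma VV^\top+R$. Suppose that, for arbitrarily large $\sigma$, some set of at most $\ell$ columns has $\|A_\sigma-\Pi_{C,k}(A_\sigma)\|_p^p\le\beta$. Then some $W$ with at most $\ell$ nonzero rows satisfies $V^\top W=I$ and $\|R-RWV^\top\|_p^p\le\beta$.*

*Proof.* Pass to a sequence $\sigma\to\infty$ with the same set $J$. Write the approximation as $A_\sigma K_\sigma$, where $K_\sigma$ has rank at most $k$ and its nonzero rows lie in $J$. Then
$$
\sigma\|V^\top(I-K_\sigma)\|\le\beta^{1/p},\qquad\|R(I-K_\sigma)\|_p^p\le\beta .
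$$
So $K_\sigma$ is bounded. A limit point $K$ has rank at most $k$ and satisfies $V^\top K=V^\top$. Its row space is therefore that of $V^\top$, and $K=WV^\top$ with $W=KV$. ∎

**Proof of Theorem 3.** Let $f=\phi$ or $f=\psi$, and use the matrices of Section 5 with
$$
t_j=n_jf(1/n_j),\qquad \alpha_j^p=t_j(t_j/n_j)^r,\qquad \Theta=\sum_jt_j=\sum_if(s_i^*).
$$
Since $f(1/n_j)^r\epsilon n_j\le1$, we have $\epsilon\|R\|_p^p\le\Theta$. For large $\sigma$ every block must be met, so $|J|\ge k$. Suppose that $\ell$ columns succeed for arbitrarily large $\sigma$.

(a) Take $W$ from Lemma 5, with $m_j$ nonzero rows in block $j$. Let $x_j$ be the restriction of column $j$ of $W$ to block $j$. Its inner product with $\mathbf 1/\sqrt{n_j}$ is 1. By Cauchy–Schwarz, $\|(I-E_j)x_j\|^2\ge n_j/m_j-1$.

Deleting off-diagonal blocks does not increase a Schatten norm. Hence (2), superadditivity and Jensen's inequality give
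$$
\Theta\ge\|RW\|_p^p\ge\sum_j\alpha_j^p\Big(\frac{n_j}{m_j}-1\Big)^r\ge\sum_jt_j\Big(\frac{t_j}{m_j}-1\Big)_+^r\ge\Theta\Big(\frac\Theta\ell-1\Big)_+^r .
$$
This is impossible if $\ell\le\Theta/3$.

(b) Here $\alpha_j^p=n_j\psi(1/n_j)^{r+1}\le1$. By (4) and Jensen's inequality,
$$
\Theta\ge\sum_jt_j(t_j/m_j)^r-\ell\ge\Theta(\Theta/\ell)^r-\ell .
$$
This is impossible if $\ell\le\Theta/2$. ∎

### 6.5 Exchanging the matrix and the subset

We use the following minimax fact. Let $f_1,\dots,f_N$ be concave on a convex set, with $\min_jf_j\le\gamma$ everywhere. Then some convex combination of the $f_j$ is at most $\gamma$ everywhere. To prove it, separate the convex set $\{y:y_j\le f_j(x)\text{ for some }x\text{ and all }j\}$ from the open orthant $\{y:y_j>\gamma\text{ for all }j\}$.

**Proof of Theorem 4.** Normalize $\|A-A_k\|_p=1$ and put $X=(A^\top A)^r$. As $A$ ranges over $\mathcal A(V)$, the matrix $X$ ranges over the PSD matrices $X_1\oplus X_2$ on $\operatorname{span}V\oplus V^\perp$ with
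$$\lambda_{\min}(X_1)\ge\lambda_{\max}(X_2),\qquad\operatorname{tr}X_2=1.$$
This set is convex. Moreover,
$$
e(A,J)=\inf_K\operatorname{tr}\big((I-K)^\top X^{1/r}(I-K)\big)^r .
$$
Here $K$ ranges over matrices whose nonzero rows lie in $J$, with rank at most $k$ in the case of $\Pi_{C,k}$.

By Theorem 6, $e(A,J)$ is an infimum of concave functions of $X$, and so is concave. The minimax fact shows that the right side of the theorem is at most the left side. The reverse inequality is immediate. ∎

**Proof of Theorem 5, lower bound.** Let $\ell=N_p(V,\epsilon)$ and $P_\perp=I-VV^\top$. On the compact convex set $\mathcal T=\{T\succeq0:TV=0,\ \operatorname{tr}T=1\}$, define
$$
F_W(T)=\|T^{1/p}(I-WV^\top)\|_p^p ,
$$
for matrices $W$ with $V^\top W=I$ and at most $\ell$ nonzero rows. Each $F_W$ is continuous, monotone and concave.

Applying Lemma 5 to $R=(T+\delta P_\perp)^{1/p}$, with $\delta$ small, shows that every $T\in\mathcal T$ has some $W$ with $F_W(T)<1+2\epsilon$. By compactness, finitely many $W$ suffice. The minimax fact then gives a random $\widehat W$ with $\mathbb EF_{\widehat W}\le1+2\epsilon$ on all of $\mathcal T$.

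Put $W=\mathbb E\widehat W$ and $\pi_i=\Pr(\widehat w_i\ne0)$, so that $\sum_i\pi_i\le\ell$. If $\pi_i=0$, then $w_i=0$, and we replace $\pi_i$ by an arbitrarily small positive number. Let $\widehat H=\widehat W-V$, with rows $\widehat h_i^\top$. Then $P_\perp\widehat H=\widehat H$.

Cauchy–Schwarz gives $\mathbb E\widehat w_i\widehat w_i^\top\succeq w_iw_i^\top/\pi_i$, and hence $\mathbb E\widehat h_i\widehat h_i^\top\succeq\Gamma_i$. We now check (3) at level $2\epsilon$.

First take $T=xx^\top$ for a unit vector $x\perp V$. This gives
$$\mathbb E(1+\|\widehat H^\top x\|^2)^r\le1+2\epsilon.$$
Jensen's inequality yields $\|W\|^p=(1+\|W-V\|^2)^r\le1+2\epsilon$. Choosing $x$ parallel to $P_\perp e_i$ yields $\operatorname{tr}\Gamma_i\le\mathbb E\|\widehat h_i\|^2\le2\epsilon$. (If $P_\perp e_i=0$, then $\widehat h_i=0$.)

Next take $T$ proportional to $(P_\perp D_dP_\perp)^r$. Convexity, (2) and superadditivity give
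$$
\operatorname{tr}\Big(\sum_id_i\Gamma_i\Big)^r\le\mathbb E\operatorname{tr}\big(\widehat H^\top D_d\widehat H\big)^r\le2\epsilon\operatorname{tr}(P_\perp D_dP_\perp)^r\le2\epsilon\sum_id_i^r .
$$
Thus $L_p(V,2\epsilon)\le\ell$. ∎

The upper bound needs a matrix form of Schur's test.

**Lemma 6.** *Suppose $\operatorname{tr}(\sum_id_iz_iz_i^\top)^r\le\Psi\sum_id_i^r$ for all $d\ge0$. Then there is $a>0$ such that $G=\sum_ia_iz_iz_i^\top$ satisfies $z_i^\top G^{r-1}z_i\le\Psi a_i^{r-1}$ for all $i$.*

*Proof.* For $r=1$, take $a=\mathbf 1$. For $r>1$, let $a\ge0$ maximize $\operatorname{tr}G^r$ subject to $\sum_ia_i^r=1$, with maximum $\Psi'\le\Psi$. By homogeneity, $a$ also maximizes $\operatorname{tr}G^r-\Psi'\sum_ia_i^r$ over all nonnegative vectors. Its right derivatives give $z_i^\top G^{r-1}z_i\le\Psi'a_i^{r-1}$.

If $a_i=0$, then $Gz_i=0$, so $z_i$ is orthogonal to every $z_j$ with $a_j>0$. Apply induction to the smaller family $\{z_i:a_i=0\}$, and take the orthogonal sum. ∎

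**Proof of Theorem 5, upper bound.** Let $(W,\pi)$ satisfy (3) at level $\epsilon_0=\epsilon/2\le1/2$. Put
$$\kappa=14\cdot72^r,\qquad \pi_i'=\min\{1,\kappa\pi_i\},\qquad \Psi=2\epsilon_0/\kappa.$$
Define $z_i=w_i/\sqrt{\pi_i'}$ if $\pi_i'<1$, and $z_i=0$ otherwise. Then $z_iz_i^\top\preceq(2/\kappa)\Gamma_i$. So $\|z_i\|^2\le\Psi$, and Lemma 6 supplies $a$ and $G$.

Apply Lemma 4 with probabilities $\pi'$ and $\eta=1/20$. Take $U$ to span the columns of $V$, of $W$, and of the matrix with rows $\sqrt{a_i}z_i^\top$. Its dimension is at most $3k$, so $O(\kappa\sum_i\pi_i+k)$ columns are selected.

We have $\xi_i=0$ whenever $\pi_i'=1$. Hence (5) gives
$$
\sum_ia_i\xi_i^2w_iw_i^\top\preceq\sum_i(1+\omega_i)a_iz_iz_i^\top\preceq3G .
$$
With $X=RD_\xi W$, Lemma 1 yields, for every fixed PSD $Q$,
$$
\mathbb E\|X\|_p^p\le3^{r-1}\Psi\|R\|_p^p,\qquad\mathbb E\operatorname{tr}(QXX^\top)\le\Psi\operatorname{tr}(QRR^\top). \tag{9}
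$$

Let $M=V^\top D_\omega W$. Then $\|M-I\|\le\eta\|W\|\le\sqrt2/20$, so $\|M^{-1}\|^2\le1.16$. Put $\widehat W=D_\omega WM^{-1}$ and $H=W-V$. Then $V^\top\widehat W=I$ and $R\widehat W=(RH+X)M^{-1}$. Using
$$(RH+X)(RH+X)^\top\preceq\tfrac54RHH^\top R^\top+5XX^\top,$$
we obtain
$$
RR^\top+R\widehat W\widehat W^\top R^\top\preceq P+6XX^\top,\qquad P=R\big(I+\tfrac32HH^\top\big)R^\top .
$$
Since $(1+\|H\|^2)^r=\|W\|^p\le1+\epsilon_0$ and $1+\frac32x\le(1+x)^{3/2}$,
$$
\operatorname{tr}P^r\le(1+\epsilon_0)^{3/2}\|R\|_p^p\le(1+1.7\epsilon_0)\|R\|_p^p .
$$
In particular, $\operatorname{tr}(P^{r-1}RR^\top)\le\operatorname{tr}P^r\le2\|R\|_p^p$. Lemma 2 and (9) now give
$$
\mathbb E\big[\operatorname{tr}(P+6XX^\top)^r-\operatorname{tr}P^r\big]\le4^r(12+6^r3^{r-1})\Psi\|R\|_p^p\le72^r\Psi\|R\|_p^p .
$$
After conditioning on the support size, this term is at most $0.3\epsilon_0\|R\|_p^p$. By (2), the expected error is at most $(1+2\epsilon_0)\|R\|_p^p=(1+\epsilon)\|R\|_p^p$. ∎

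## 7. Discussions and Open Problems

The proofs depend on measuring the tail through $T=(R^\top R)^{p/2}$. The error is concave in this matrix. In Lemma 1, concavity replaces the error by a tangent whose expectation involves only the diagonal of $T$. In Theorem 4, it permits the exchange of quantifiers. For $p<2$ this argument is unavailable, and we do not know what replaces Theorem 4.

The counts in Theorem 2 are tight for block profiles, but a particular subspace may need fewer columns. Theorem 5 determines the count for every subspace when the approximation has rank $k$ and $\epsilon\le1$. Extending it to $P_CA$, and making its constant independent of $p$, remain open. We have not optimized constants or run numerical experiments.

## 8. Conclusions

We identified the norm in which square-root leverage sampling is optimal, and showed that it is one case of a general rule: the Schatten $p$-norm calls for the $2/p$ power of the leverage scores. The rule gives the optimal worst-case number of columns for every $p\ge2$. For every fixed top singular subspace, tail-blind selection is exactly as good in the worst case as selection with full knowledge of the matrix.
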